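# A Formulation with Constant Integrality Gap for Two Location Problems with Interconnected Facilities in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the median and covering problems with interconnected facilities, open facilities communicate within a radius $r$ and serve customers within a radius $R$. Existing formulations model the two requirements separately, and their LP bounds can be arbitrarily weak. We ask whether a compact formulation can be strong for all radii when facilities and customers are points of the Euclidean plane. For the variants without a cardinality constraint, the answer is yes. Routing one commodity per customer through node capacities gives an LP bound within an absolute constant of the optimum, for arbitrary nonnegative opening costs and demands. The LP solution can be rounded in randomized polynomial time. A special case is a constant-factor approximation for weighted connected sensor cover in the plane, for every ratio $R/r$. The main step is a constant integrality gap for group Steiner trees in planar graphs with disjoint connected groups. In three dimensions the gap of the formulation is unbounded.

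*Keywords:* Combinatorial Optimization, Discrete Location Problems, Network Design, Integrality Gap, Approximation Algorithms

## 1. Introduction

This paper concerns the *Median Problem with Interconnected Facilities* (MPIF) and the *Covering Problem with Interconnected Facilities* (CPIF), introduced by Cherkesly et al. [8]. In both problems the open facilities must form a connected network that contains a root, and two facilities are linked if their distance is at most $r$. Customers are served within distance $R$.

Kuzbakov and Ljubić [19] decompose each problem into a network component and an assignment component. They show that their flow models can have a gap linear in the number of facilities. They also observe that the difficulty of Euclidean instances depends strongly on $r$ and hardly at all on $R$. These findings suggest a question: *is there a compact formulation whose gap on Euclidean instances is bounded independently of both radii?*

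The obstacle is the regime $R\gg r$, which includes the MPIF benchmarks with $R=\infty$. A customer can then be approached along many unrelated chains of facilities, as in the group Steiner tree problem. That problem has an unbounded gap even on trees [15].

### Our contribution

- We show that a formulation with one commodity per customer has a constant integrality gap for the MPIF and the CPIF in the Euclidean plane, without the cardinality constraint (Theorem 1). The constant does not depend on the radii, costs, demands or instance size. It is large, and we do not optimize it.
- The proof gives a randomized constant-factor approximation algorithm. This answers a question of Huang et al. [17] on minimum connected sensor cover, even with weights (Corollary 1).
- We prove that the cut relaxation of the group Steiner tree problem has a constant gap in planar graphs whose groups are disjoint and connected (Theorem 2).
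- We show that no decomposed model has a bounded gap in the plane, and that Theorem 1 fails in three dimensions (Propositions 1 and 2).

Section 1.1 fixes the notation and Section 1.2 reviews earlier work. Section 2 presents the models and the main result. Sections 3 and 4 treat planar graphs, Section 5 returns to Euclidean instances, and Section 6 concludes.

### 1.1. Problem definitions and notation

Let $I$ be the set of potential facilities, with root $0$ and opening costs $g_i\ge0$. Let $J$ be the set of customers, with demands $d_j\ge 0$. An instance is *Euclidean* if $I,J\subset\mathbb R^2$ and $c_{ji}$ is the Euclidean distance. The graph $G_I$ joins facilities at distance at most $r$, and $A_I$ is its set of arcs. For $R\in(0,\infty]$, let $I(j)=\{i\in I:c_{ji}\le R\}$. A set $I_F\ni0$ is *interconnected* if it induces a connected subgraph of $G_I$.

**Definition 1 (MPIF).** Choose an interconnected set $I_F$ and a facility $i(j)\in I_F\cap I(j)$ for each customer, minimizing $\sum_{i\in I_F}g_i+\sum_j d_jc_{ji(j)}$.

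**Definition 2 (CPIF).** For a given $\alpha>0$, choose an interconnected set $I_F$ minimizing $\alpha\sum_{i\in I_F}g_i$ plus the demand of the customers with $I_F\cap I(j)=\emptyset$.

We assume that instances are feasible. Running times of randomized algorithms are expected times, and geometric operations are performed in the real RAM model.

### 1.2. Related literature

- *Connected facility location.* Gollowitzer and Ljubić [14] compare models that connect the root to facilities with models that connect it to customers. Our formulation is a node-capacitated model of the second kind. We claim novelty for its analysis only.
- *Connected sensor cover.* This is the unrooted MPIF with zero demands. For unit costs, Wu et al. [27] obtain polylogarithmic ratios through group Steiner trees. Huang et al. [17] round a flow relaxation within a factor $O((R/r)^2)$ for $R\ge r$, and ask whether the dependence on $R/r$ can be removed.
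- *Group Steiner trees.* Arbitrary groups admit polylogarithmic ratios [13], also in node-weighted planar graphs [7]. Groups on distinct faces of an edge-weighted planar graph were studied in [11] and admit an approximation scheme [4]. In Theorem 2, paths may pass through a group, so groups need not lie on faces. For disjoint connected regions and *Euclidean* tour length, a constant ratio is due to Mitchell [22].

Several ideas are borrowed. Buying a decomposition of the planar dual follows [18], and improving a partition until its boundary is routable follows [25]. Partitioning at a scale proportional to the distance from the root follows [20]. Lemma 5 adapts quasi-uniform sampling [6, 26], double sampling [16] and the counting arguments of [2, 10]. The treatment of assignment costs uses filtering [21].

## 2. Mathematical models

### 2.1. Decomposed models

Let $\mathcal Y$ be the set of incidence vectors of interconnected sets. The models of [19] require $y$ to lie in a relaxation of $\operatorname{conv}(\mathcal Y)$. They link customers to $y$ through $w_{ji}\le y_i$ or $z_j\le\sum_{i\in I(j)}y_i$, or through projections of these constraints. Example 1 of [19] can be drawn in the plane, and it defeats every such model.

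**Proposition 1.** *Even with $y\in\operatorname{conv}(\mathcal Y)$, decomposed models have gap at least $|I|-2$ on some Euclidean instances.*

*Proof.* Let $r=1$ and $R=0.1$. Place the root at $(0,0)$, facility 1 at $(0.9,0)$, and facilities $2,\dots,n$ within $0.05$ of a single customer at $(1.8,0)$. Facility 1 costs 1 and the others are free. Use demand zero for the MPIF, and a large demand with $\alpha=1$ for the CPIF. The optimum is 1. Opening all of $I$ with weight $1/(n-1)$, and only the root with the remaining weight, serves the customer fully at cost $1/(n-1)$. □

### 2.2. The coupled model

We send a flow $q^j\ge0$ from the root to the facilities that serve customer $j$. The variables $w_{ji}\ge 0$ vanish for $i\notin I(j)$, and $y\in\{0,1\}^I$ satisfies $y_0=1$.

$$\sum_{(i,k)\in A_I}q^j_{ik}-\sum_{(k,i)\in A_I}q^j_{ki}=w_{jk}\qquad j\in J,\ k\in I\setminus\{0\}\tag{1a}$$

$$\sum_{(i,k)\in A_I}q^j_{ik}\le y_k\qquad j\in J,\ k\in I\setminus\{0\}\tag{1b}$$

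$$\sum_{i\in I(j)}w_{ji}=z_j\qquad j\in J\tag{1c}$$

For the MPIF, set $z_j=1$ and minimize $\sum_i g_iy_i+\sum_{j,i}d_jc_{ji}w_{ji}$. For the CPIF, require $z_j\le1$ and minimize $\alpha\sum_i g_iy_i+\sum_jd_j(1-z_j)$. The model is valid, because open facilities outside the root's component serve nobody and can be closed. Let $v_{\rm LP}$ be the value of its LP relaxation.

**Theorem 1.** *There is an absolute constant $C$ such that every Euclidean MPIF or CPIF instance without a cardinality constraint satisfies $\mathrm{OPT}\le C\,v_{\rm LP}$. A feasible solution of expected cost at most $C\,v_{\rm LP}$ can be found in randomized polynomial time.*

Taking zero demands and trying every root gives the following result.

**Corollary 1.** *Minimum-weight connected sensor cover in the plane, with a common sensing radius and a common communication radius, has a randomized approximation algorithm whose ratio is an absolute constant.*

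**Proposition 2.** *For points in $\mathbb R^3$, the gap of (1) is unbounded, and neither problem has a constant-factor approximation unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Take a set cover instance with sets $S_1,\dots,S_n\subseteq\{1,\dots,m\}$. Let $r=1$ and $R=3n$, and place customer $j$ at $(3Rj,0,0)$. Place facilities at the following integer points:

- $(0,2R,t)$ for $0\le t\le3n$, with the root at $t=0$;
- $(t,2R,3i)$ for $1\le t\le3Rm$ and each set $S_i$;
- $(3Rj,t,3i)$ for $0\le t<2R$ and each $j\in S_i$.

The facilities $(1,2R,3i)$ cost 1 and the others are free. Choose demands as in Proposition 1. Customer $j$ can be served exactly when $(1,2R,3i)$ is open for some $S_i\ni j$. A fractional set cover gives an LP solution of the same cost. Set cover has an unbounded gap and no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [12]. □

## 3. Networks with accessible regions

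In Sections 3 and 4, graphs are rooted, have edge capacities $x$, and are drawn on the sphere. Let $\mu(X)$ be the maximum flow from the root to the vertices in $X$. It is infinite if $X$ contains the root. The function $\mu$ is monotone and subadditive. The paths of a feasible flow that meet $X$ have total value at most $\mu(X)$.

*Regions* are pairwise disjoint trees drawn on the sphere that meet the graph only in vertices. Given prizes $\pi_D$, let $\pi(T)$ be the total prize of the regions met by $T$.

We use four known results.

- **(T1)** Given a planar graph with lengths $\ell$ and $\Delta>0$, one can efficiently sample a partition of the vertices into sets that induce connected subgraphs of diameter at most $\Delta$. Each edge $e$ is cut with probability $O(\ell_e/\Delta)$ [1].
- **(T2)** One can efficiently find weighted rooted trees that use each edge $e$ with total weight at most $2x_e$, and each nonroot vertex $v$ with total weight at least $\mu(\{v\})$ [3, 24].
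- **(T3)** In any digraph one can efficiently find an independent set that every vertex reaches by a path with at most two arcs [9].
- **(T4)** If two compact subsets of the sphere have a connected intersection and neither separates two given points, then their union does not separate these points (Janiszewski's theorem, see [23]).

Let $G$ be connected, with root $o$, positive capacities $x$ and lengths $\ell\ge0$. Let $\omega$ be a point off $G$. Assume that each region meets $G$ and contains neither $o$ nor $\omega$.

**Definition 3 (accessible regions).** The regions are *accessible* if each region $D$ can be reached from $\omega$ by a curve avoiding $G$ and, for each region $E\ne D$, by a curve avoiding $G\cup E$.

**Proposition 3.** *Suppose that the regions are accessible and have positive prizes. If $\pi(T)\le\ell(T)$ for every tree $T\ni o$, then*
$$\sum_D\pi_D\,\mu(D)\le C_1\,\ell\cdot x\tag{2}$$
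*for an absolute constant $C_1$. If (2) fails, a tree $T\ni o$ with $\pi(T)>\ell(T)$ can be found in polynomial time.*

The rest of this section proves the proposition. We first remove the regions that can cheaply be replaced by a single terminal, and then charge the others to the edges.

### 3.1. Curves and barriers

Let $G_D$ be the component of $o$ in $G-D$. None of the sets $G_D\cup E$ separates $\omega$ from $D$. Each of them meets the union of any others in the connected set $G_D$. By (T4), there is a simple curve $\zeta_D$ from $\omega$ to $D$ that avoids $G_D$ and all other regions. If it meets an edge incident with $D$, divert it just before the first such point, alongside that edge to $D$. We may assume that it meets $G$ in finitely many points.

Enclose the regions in disjoint thin discs $N_D$. The disc $N_D$ meets $G$ only in the vertices of $D$ and short stubs of their edges. It meets $\zeta_D$ in a final segment and meets no other curve $\zeta_E$. Prolong $\zeta_D$ inside $N_D$ through all vertices of $G$ in $D$. The *barrier* $\beta_D$ is the boundary of $N_D$ without a short open arc, disjoint from $G$, where $\zeta_D$ enters.

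Subdivide the edges wherever they meet a curve or a barrier, giving the stubs length zero. A vertex is *in front of* $D$ if it can be reached from $o$ in $G$ without meeting $\beta_D$. Otherwise it is *behind* $D$. By construction:

- the barriers are disjoint and connected, and every curve $\zeta_E$ avoids all of them;
- all vertices on $\zeta_D$ or $\beta_D$ are behind $D$;
- a rooted tree with a vertex behind $D$ extends at no cost to meet $D$.

### 3.2. Removing regions

The *class* of $D$ is $\lfloor\log_2\mu(D)\rfloor$. For a subgraph $X$, let $\pi_k(X)$ be the total prize of the remaining regions of class at most $k$ behind which $X$ has a vertex. Fix a shortest-path tree from every vertex, and use only these shortest paths.

Suppose that a class $k$ and a connected union $X$ of at most three shortest paths satisfy
$$\mu(X)\ge2^k/16,\qquad \pi_k(X)\ge2\ell(X),\qquad\pi_k(X)>0.$$
Remove the regions counted in $\pi_k(X)$, and repeat while possible. Let $X_i$ be the subgraphs used and $p_i$ the prizes removed with them.

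Contract all the $X_i$. A rooted tree $T$ of the contracted graph expands to a connected subgraph of $G$. The hypothesis then gives $\sum p_i\le\ell(T)+\sum\ell(X_i)$, where both sums range over the $X_i$ met by $T$. Hence $\sum p_i\le2\ell(T)$. In particular, no $X_i$ is contracted into the root. By (T2), $\sum_ip_i\mu(X_i)\le4\,\ell\cdot x$. The removed regions therefore contribute at most $128\,\ell\cdot x$ to (2).

The next subsection bounds the remaining regions without using the hypothesis. So if (2) fails, the trivial tree or one of the trees from (T2) expands to a violating tree. This gives the algorithmic statement.

### 3.3. Charging the remaining regions

From now on, all regions are remaining regions. Define
$$\tau_k(v)=\max_X\big(\pi_k(X)/2-\ell(X)-\operatorname{dist}(v,X)\big),$$
where $X$ ranges over shortest paths, including single vertices. The function $\tau_k$ is 1-Lipschitz and nondecreasing in $k$. It is positive behind every region of class at most $k$.

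If $\tau_k(v)>0$ and $Q$ is a shortest path from $v$ with $\ell(Q)\le\tau_k(v)$, then
$$\mu(Q)<2^k/16\qquad\text{and}\qquad\pi_k(Q)\le4\tau_k(v).\tag{3}$$
Indeed, if the first inequality failed, then $Q$, the maximizer $X$ and a shortest path from $v$ to $X$ would allow another removal. The second inequality follows from the definition of $\tau_k$. In particular $\tau_k(o)\le0$, and so $\tau_k(v)\le\operatorname{dist}(o,v)$.

Let $D$ have class $k$. By (3), each vertex on $\zeta_D$ has $\mu<2^k/16$. Hence $\zeta_D$ has an initial segment $Z_D$ with
$$2^k/16\le\mu(Z_D)<2^k/8.$$
Call $E$ *smaller* than $D$ if its class is at most $k-5$. Let $Z_D^+$ consist of the vertices on $Z_D$ and the following further vertices. A vertex $q$ on $Z_E$, with $E$ smaller than $D$, is included if all vertices are behind $D$ as we follow $Z_E$ from $q$ towards $\omega$ until we first reach $Z_D$.

Thus each vertex of $Z_D^+$ is joined to $\omega$ by a curve $\gamma$ that avoids all barriers, has all its vertices behind $D$, and satisfies $\mu(\gamma)<2^k/8+2^k/256$.

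**Lemma 1.** *For a region $D$ of class $k$, there is a flow of value at least $2^k/32$ from $o$ to $Z_D$ with the following property. Let $u$ lie on one of its paths, let $E$ be smaller than $D$, and let $Q$ be a path from $u$ to $Z_E$ with $\mu(Q)\le2^k/512$. Then $Q$ meets $Z_D^+$.*

*Proof.* Put $m=2^k/160$. Take a flow of value $10m$ to $Z_D$. Decompose it into noncrossing paths of value at most $m/10$, each meeting $Z_D$ only at its end. These paths have a cyclic order. Call a path *exposed* if the property fails at one of its vertices. It suffices to show that the exposed paths have total value at most $5m$.

For an exposed path, follow $Q$ and then $Z_E$ towards $\omega$, stopping on $Z_D$. This gives a curve $\gamma$ with $\mu(\gamma)\le2^k/512+2^k/256\le m$. Since $Q$ misses $Z_D^+$, the curve has a final portion $\tilde\gamma$ that starts in front of $D$ and avoids $\beta_D$.

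Suppose that the exposed value exceeds $5m$. Then two exposed paths have value more than $2m$ between them on each side. Let $\gamma,\gamma'$ be their curves. Choose paths $P,P'$, one on each side, that avoid $\gamma\cup\gamma'$. Since $P\cup P'\cup Z_D$ separates the two exposed paths, $\gamma,P,\gamma',P'$ arrive at $Z_D$ in this cyclic order.

Let $\tilde P,\tilde P'$ be the portions of $P,P'$ from their last vertices on $\beta_D$. All their vertices are behind $D$. Consider the set $\tilde P\cup\beta_D\cup\tilde P'$, and the union of $\tilde\gamma$, $\tilde\gamma'$ and the subgraph in front of $D$. These two sets are connected and disjoint, and they attach to $Z_D$ alternately. This is impossible on the sphere. □

**Lemma 2.** *Let $D_1,D_2,D_3$ be distinct regions of class $k$. Let $Q_i$ be a shortest path from a common vertex $u$ to a vertex of $Z^+_{D_i}$, with $\mu(Q_i)<2^k/16$. Then some $Q_i$ has a vertex behind some $D_j$ with $j\ne i$.*

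*Proof.* Suppose not. Let $\gamma_i$ join the end of $Q_i$ to $\omega$ as above, and put $W=\gamma_1\cup\gamma_2\cup\gamma_3$. For $j\neq i$, the path $Q_i$ avoids $\gamma_j$ and $\beta_{D_j}$. Stop $Q_i$ at its first point on $W$. That point is on $\gamma_i$, so it is behind $D_i$.

The pairwise intersections of the paths form a subtree $X\ni u$. It lies in front of all three regions, so it avoids $W$ and the three barriers. The rest of $Q_i$ is an arc from $X$ to $W$ that meets $\beta_{D_i}$.

We now have three internally disjoint arcs between two disjoint connected sets. Their union with $X$ and $W$ avoids $o$, since it has finite $\mu$. One arc, say the second, is therefore separated from $o$ by $X$, $W$ and the other two arcs. The connected set $\beta_{D_2}$ meets the second arc and avoids this separator, so it is separated from $o$ too. Hence
$$2^k\le\mu(D_2)\le3\cdot2^k\left(\tfrac1{16}+\tfrac18+\tfrac1{256}\right)<2^k,$$
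a contradiction. □

Now consider a region $D$ of class $k$ and a path $P$ of the flow in Lemma 1. Let $u_0$ be its first vertex with $\tau:=\tau_k(u_0)>0$ and $\operatorname{dist}(u_0,Z_D^+)\le\tau/3$. The last vertex qualifies, so $u_0$ exists. The part of $P$ before $u_0$ has length at least $\tau$.

Consider the arcs $e=(v,u)$ of that part for which the subpath from $u$ to $u_0$ is shorter than $\tau/3$. Charge each of them $\pi_D\min\{1,3\ell_e/\tau\}$ per unit of flow. These charges sum to at least $\pi_D$. We have $2\tau/3\le\tau_k(u)\le4\tau/3$, so each charge is at most $\pi_D\min\{1,4\ell_e/\tau_k(u)\}$. Moreover,
$$\operatorname{dist}(u,Z_D^+)\le\tau_k(u)\le3\operatorname{dist}(u,Z_D^+)+4\ell_e.\tag{4}$$
The right inequality holds because $v$ precedes $u_0$, so that $\tau_k(v)\le3\operatorname{dist}(v,Z_D^+)$.

Fix an arc $e=(v,u)$ and consider the regions that charge it. For each, let $Q_D$ be the shortest path from $u$ to a nearest vertex of $Z_D^+$. By (4), the bounds (3) apply to $Q_D$.

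*A single class $k$.* Draw an arc $D\to D'$ if $Q_D$ has a vertex behind $D'$. In any weighted digraph, some vertex has out-neighbors of total weight at least that of its in-neighbors. Delete such a vertex and all its neighbors. This deletes prize at most $2\pi_k(Q_D)\le8\tau_k(u)$. By Lemma 2, nothing is left after two deletions. The class thus has prize at most $16\tau_k(u)$, and its unit charges sum to at most $64\ell_e$.

*High classes.* Let $E$ be a charging region of the lowest class $h$. The path $Q_E$ ends on $Z_{E'}$ for some $E'$ of class at most $h$. By Lemma 1, it meets $Z_D^+$ for every charging region $D$ of class $k\ge h+5$. Then (4) gives $\tau_k(u)\le3\tau_h(u)+4\ell_e$. Applying (3) to $Q_E$ with the largest such $k$, these regions have total prize at most $12\tau_h(u)+16\ell_e$. Each pays at most the fraction $\min\{1,4\ell_e/\tau_h(u)\}$ of its prize. Their unit charges therefore sum to at most $64\ell_e$.

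Altogether, the unit charges on an arc sum to at most $6\cdot64\,\ell_e$. Each region sends at most $x_e$ through the arc, and at least $\mu(D)/64$ in total. Thus $\sum_D\pi_D\mu(D)/64\le768\,\ell\cdot x$, which proves Proposition 3. □

## 4. Rounding in planar graphs

**Theorem 2.** *Let $H$ be a planar graph with root $\rho$, edge costs $c\ge0$ and capacities $x\ge0$. Suppose that pairwise disjoint groups of vertices each induce a connected subgraph, possibly through edges of capacity zero, and each satisfy $\mu\ge1$. In randomized polynomial time one can find a tree in the support of $x$ that contains $\rho$, meets every group, and has expected cost $O(c\cdot x)$.*

Draw each group as a region, and keep only the root's component of the support. We use a small absolute constant $\varepsilon$, fixed at the end. Until then, no hidden constant depends on $\varepsilon$.

Truncate $x$ at 1. Let $M$ be the larger of $\lceil1/\varepsilon\rceil$ and the number of edges. Replace each edge by $\lfloor2Mx_e\rfloor$ parallel edges of capacity $1/M$, and again keep the root's component. This preserves $\mu\ge1$ and at most doubles $c\cdot x$.

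### 4.1. Parts with small boundaries

**Lemma 3.** *One can sample a connected subgraph $T_0\ni\rho$ of expected cost $O(c\cdot x/\varepsilon)$, and partition the other vertices into connected parts, with the following properties. Contract $T_0$ into the root. Let $F$ be the set of edges leaving parts, and put $b(v)=x(F\cap\delta(v))$ for $v\notin T_0$.*

1. *Every part $B$ has $x(\delta(B))\le27\varepsilon$.*
2. *The amounts $b(v)$ can be sent simultaneously to the root within capacities $9x$.*

*Proof.* Apply (T1) to the planar dual, with lengths $x$ and $\Delta=\varepsilon$. Let $T_0$ be the component of $\rho$ in the subgraph formed by the cut edges.

Consider a face $\Omega$ of $T_0$. No edge in $\Omega$ incident with $T_0$ was cut. Hence all faces of $H$ along the boundary of $\Omega$ lie in one cluster, and this cluster lies in $\Omega$.

Replace the ends on $T_0$ of the edges in $\Omega$ by separate terminals $t_1,\dots,t_q$, in cyclic order. A shortest dual path in the cluster gives a cut of capacity at most $\varepsilon$ between $t_1,\dots,t_i$ and the other terminals. By submodularity, the minimal sides $W_i$ of the minimum such cuts are nested. The *sectors* $W_i\setminus W_{i-1}$ partition the vertices in $\Omega$. Each sector has one terminal edge, of capacity at most $\varepsilon$. Its nonterminal vertices therefore have $\mu\le3\varepsilon$, with $T_0$ as the root.

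Let $S$ be a connected vertex set in $\Omega$. Assign each edge of $\delta(S)$ to the sector of its end in $S$. Greedily group consecutive sectors into maximal runs, each being a single sector or having assigned capacity at most $\varepsilon$. Two consecutive runs have assigned capacity more than $\varepsilon$, so there are at most $2x(\delta(S))/\varepsilon+1$ runs. Splitting $S$ between runs cuts capacity at most $2x(\delta(S))$. Every resulting piece has $\mu\le3\varepsilon$.

Start with singleton parts, and maintain $\mu(B)\le3\varepsilon$. If property 2 fails, a minimum cut gives a connected set $S$ with $b(S)>9x(\delta(S))$. The edges of $F$ inside $S$ then have capacity more than $4x(\delta(S))$. Take as new parts the components of the pieces of $S$ and of the old parts outside $S$. This adds at most $3x(\delta(S))$ to $x(F)$ and removes more than $4x(\delta(S))$.

Each step decreases $x(F)$ by at least $1/M$, so property 2 holds after polynomially many steps. Then $x(\delta(B))=b(B)\le9\mu(B)\le27\varepsilon$. □

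Discard the regions met by $T_0$. Rooted trees now refer to $H/T_0$, while curves are drawn in the original embedding.

### 4.2. A fractional cover by trees

**Lemma 4.** *If $\varepsilon$ is small enough, one can find in randomized polynomial time weighted rooted trees that use each edge with total weight $O(x_e)$ and meet each region with total weight at least 1.*

*Proof.* Say that $E$ *shields* $D\ne E$ if, for some part $B$, every curve from $\rho$ to $D$ meets $E\cup H[B]$. Apply (T3) to this relation, obtaining a family $\mathcal Q$. No member of $\mathcal Q$ shields another.

We first cover $\mathcal Q$. By Farkas' lemma, it suffices to prove the following for an absolute constant $C_2$ and all lengths $\ell>0$ and prizes $\pi\ge0$ on $\mathcal Q$:
$$\pi(T)\le\ell(T)\ \text{ for all rooted trees }T\quad\Longrightarrow\quad\sum_{D\in\mathcal Q}\pi_D\le C_2\,\ell\cdot x.\tag{5}$$

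Let $\lambda(v)$ be the distance from $v$ to the root. Cut each part into layers at the values $\lambda=2^{i+\xi}$, where $i\in\mathbb Z$ and $\xi$ is uniform in $[0,1)$. Apply (T1) in each layer, with $\Delta$ equal to its lower threshold. Call the resulting connected subgraphs *cells*. An edge $uv$ inside a part is cut with probability $O(\ell_{uv}/\max\{\lambda(u),\lambda(v)\})$.

Let $b'(v)$ be the capacity of the edges that leave the cell of $v$ at $v$. Lemma 3 gives $\sum_vb(v)\lambda(v)\le9\,\ell\cdot x$. So we may fix an outcome with
$$\sum_vb'(v)\lambda(v)=O(\ell\cdot x).\tag{6}$$

Turn each cell into a network $G$ as follows. Choose a vertex $v_0$ in it. Attach a new root $o$ to $v_0$ by a pendant edge of length $\lambda(v_0)$, drawn very close to $v_0$. For every $v$ in the cell, add capacity $b'(v)$ along a shortest path from $o$ to $v$ in $G$. This path has length at most $3\lambda(v)$. By (6), the products of length and capacity over all networks sum to $O(\ell\cdot x)$.

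Take a unit flow to a region $D$. Keep each path only from its last entry into the cell where it ends, and feed it from $o$. This shows that $\sum_G\mu_G(D)\ge1$.

In each network, the regions of $\mathcal Q$ that meet it are accessible from $\omega=\rho$. Indeed, the cell lies in one part $B$, the flow to $D$ cannot all pass through $B$, and no other member of $\mathcal Q$ shields $D$. Replacing the pendant edge by a shortest root path transfers the hypothesis of (5) to $G$. Summing Proposition 3 over all cells proves (5).

Whenever the conclusion of (5) fails, this argument finds a violating tree. It is thus a separation oracle, and the ellipsoid method computes the weights, as in [5]. The weighted trees use each edge with total weight at most $C_2x_e$.

Finally, consider a region $E\notin\mathcal Q$. By (T3), there are $D\in\mathcal Q$ and at most two parts such that every rooted tree that meets $D$ and avoids these parts meets $E$. The trees meeting a given part have total weight at most $27C_2\varepsilon$. For $\varepsilon\le1/(108C_2)$, the region $E$ is therefore met with weight at least $1/2$. Double all weights. □

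### 4.3. Sampling

The following lemma is proved in Appendix A.

**Lemma 5.** *For every $\eta>0$ there is an integer $a$ with the following property. Let $\mathcal A$ be a family of connected subgraphs of $H$, with repetitions allowed, divided into bundles of at most $N/a$ members. Suppose that members of different bundles are disjoint, and that each region meets at least $N$ members. Then one can efficiently sample subfamilies $\mathcal S$ and $\mathcal B$ such that:*

1. *each member belongs to $\mathcal S$ with probability $a/N$, and to $\mathcal B$ with probability at most $\eta$;*
2. *each region missed by $\mathcal S$ meets at least $N/2$ members of $\mathcal B$.*

*Proof of Theorem 2.* Cut the trees of Lemma 4 into *twigs*, the components of their intersections with the parts. Each twig is entered from the root side through an edge of $F$. The twigs entered at $v$ have total weight $O(b(v))$. Using Lemma 3, and splitting weights as needed, give each twig a path to the root. The twigs and their paths use each edge with total weight $O(x_e)$.

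Let $N$ be the number of twigs, and replace a twig of weight $z$ by $\lfloor2Nz\rfloor$ copies. Each region meets at least $N$ copies. For an absolute constant $C_3$, each part contains at most $C_3\varepsilon N$ copies, and each edge lies in at most $C_3Nx_e$ copies or their paths.

Set $\eta=1/(8C_3)$, take $a$ from Lemma 5, and fix $\varepsilon\le\min\{1/(aC_3),1/(108C_2)\}$. Apply Lemma 5 with one bundle per part.

Buy $T_0$ and the members of $\mathcal S$ with their paths. The expected cost is $O(c\cdot x)$. Give the bought edges cost zero and capacity one. Add capacity $2/N$ along each member of $\mathcal B$ and its path. The resulting vector $x'$ gives $\mu\ge1$ for every region not yet met, and the expected value of $c\cdot x'$ is at most $c\cdot x/4$.

Merge the parallel edges and repeat with $x'$. Including the initial doubling, each round halves the expected fractional cost. With $n$ groups, stop after $\lceil\log_2n\rceil$ rounds and connect each remaining region by a cheapest path. Each such path costs at most the current fractional cost. The total expected cost is $O(c\cdot x)$. □

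## 5. Euclidean instances

Scale so that $r=1$. The root is always paid for, so assume $g_0=0$. Fix an optimal solution of the LP relaxation of (1). Let $\varphi(X)$ be the maximum flow from the root to $X\subseteq I$ within node capacities $y$, capped at 1. Then $\varphi$ is subadditive, and $\varphi(X)\ge\sum_{i\in X}w_{ji}$ for every customer $j$. An edge $uv$ of $G_I$ is given the cost $g_u+g_v$.

### 5.1. A planar skeleton

**Lemma 6.** *Let some edges of $G_I$ have capacities $x$. Suppose that they are drawn within distance $0.1$ of their segments, each crossing $O(1)$ others. Consider pairwise disjoint points and curves, each of which can receive flow $\Omega(1)$ from the root in the drawing. Then one can open an interconnected set of expected cost $O(\sum_{uv}(g_u+g_v)x_{uv})$ such that each of these objects contains the root or meets a drawn edge with both ends open.*

*Proof.* Take points $p=(1-s)u+sv$ and $p'=(1-t)u'+tv'$ on two edges. The value $|p-p'|^2$ is a convex combination of the four squared distances between an end of one edge and an end of the other, minus $s(1-s)|u-v|^2+t(1-t)|u'-v'|^2$. If all four distances exceed 1, then $|p-p'|^2>1/2$. So edges whose drawings meet have equal or adjacent ends.

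Make the crossings vertices, which cuts each edge into $O(1)$ sections. Add the objects as subgraphs, with capacity zero on their new edges, subdividing the sections where necessary. Give the first and last piece of each section the full cost of its edge, and the other pieces cost zero. A rooted tree that enters a section then pays for its edge. Scale $x$ by a constant, apply Theorem 2, and open the ends of all edges used. □

The slack in this lemma lets us perturb the drawing into general position. If necessary, we increase $R$ slightly so that the sets $I(j)$ are preserved.

Divide the plane into square *tiles* of side $1/2$. Each tile is a clique of $G_I$. Its *hub* is its cheapest facility, chosen to be the root where applicable.

For two tiles joined by an edge, choose a cheapest such edge $uv$. Link their hubs through $u$ and $v$ by at most three edges, of total cost at most $3(g_u+g_v)$. Give this link the capacity $\sum y_i$, summed over the facilities of the two tiles with $g_i\ge(g_u+g_v)/2$. Every path that steps from one tile to the other uses such a facility.

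The links form the *skeleton*. Any flow in $G_I$ of value at most 1 maps to a flow in the skeleton that ends at the corresponding hubs. Each tile lies in $O(1)$ links. Hence the skeleton has fractional cost $O(g\cdot y)$, and each of its edges crosses $O(1)$ others.

### 5.2. Covering customers

**Proposition 4.** *Let $R<\infty$. One can open an interconnected set of expected cost $O(g\cdot y)$ that covers every customer with $\varphi(I(j))\ge1/2$.*

*Proof.* Ignore the customers covered by the root.

*The case $R<100$.* This case follows the scheme of [17]. Each $I(j)$ meets $O(1)$ tiles, so some tile $A$ has $\varphi(I(j)\cap A)=\Omega(1)$. Connect the hubs of these tiles by Lemma 6. A constant multiple of $y$, restricted to these tiles, fractionally covers the customers by discs of radius $R$. Weighted disc cover can be rounded within a constant factor in randomized polynomial time [6]. Each chosen facility is an open hub or is adjacent to one.

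*The case $R\ge100$.* Group the customers by a grid of side $R/100$. With the center of a grid square as origin, the rectangle $K=[-0.75R,0.75R]\times[0,2R]$ and its three rotations by right angles cover the discs of the customers in that square. For each customer, one of the four rectangles carries $\varphi\ge1/8$ of $I(j)$. Split the customers into $O(1)$ families and treat these separately. We may thus assume that all use the upper rectangle, and that distinct rectangles are disjoint.

Let $f(t)=\sqrt{R^2-t^2}$ for $|t|\le0.8R$, and extend $f$ to a $C^2$ function with constant second derivative outside this interval. Call the translates of its graph *lines*. The difference of two lines is constant or strictly monotone. Two points with different abscissae lie on exactly one line.

Draw each edge along the line through its ends. Since $|f''|\le5/R$, it stays within $0.01$ of its segment. By monotonicity, an edge with both ends strictly on one side of a line stays on that side.

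The circle of customer $j$ determines a line $f_j$. Within distance 2 of its rectangle $K$, the disc of $j$ is exactly the set on or below $f_j$. Write $K(f')$ for the part of $K$ on or below a line $f'$. It follows that
$$\text{a drawn edge that meets }K(f_j)\text{ has an end in }I(j).\tag{7}$$

Next we attach the individual facilities. Split each tile into $O(1)$ *blocks*, according to the positions of its facilities relative to the lines of the nearby skeleton edges. The ends of these edges form singleton blocks. Color the blocks with $O(1)$ colors so that blocks of one color are at distance at least 10. For each customer, some color carries $\varphi=\Omega(1)$ of $I(j)\cap K$. Treat the colors separately.

For each block of the chosen color, join the hub of its tile to the block's cheapest facility, with capacity equal to the sum of $y$ over the block. Join that facility to each other facility $i$ of the block, with capacity $y_i$. These last edges cross nothing. The drawing therefore satisfies the crossing condition of Lemma 6 and has fractional cost $O(g\cdot y)$.

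Let $\mu(X)$ now denote the flow that the drawing can deliver to the points of $X$. It depends only on which vertices and edges meet $X$. For some absolute constant $\kappa>0$, all customers under consideration have $\mu(K(f_j))\ge3\kappa$. It remains to replace the overlapping sets $K(f_j)$ by disjoint curves.

Fix $K$. Let $f_j^-$ be the lowest vertical translate of $f_j$ with $\mu(K(f_j^-))\ge\kappa$. The part of $K$ strictly below it has $\mu\le\kappa$. Let $\Phi=\max_jf_j^-$ on the horizontal range of $K$. Raise $f_j^-$, if necessary, until it first touches $\Phi$. Call the result $f_j^*$, and let $t_j$ be the leftmost abscissa of contact.

On each side of $t_j$, the line $f_j^*$ lies on or below the line that forms $\Phi$ immediately on that side. So the part of $K$ strictly below $f_j^*$ has $\mu\le2\kappa$. Consequently,
$$K(f_j^*)\subseteq K(f_j)\qquad\text{and}\qquad\mu(K(f_j^*))\ge\kappa.$$

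The root is outside $K(f_j^*)$, so this flow reaches its boundary. The boundary has at most six pieces: one on each of the left, right and bottom sides of $K$, the point of contact, and the arcs of $f_j^*$ strictly left and strictly right of $t_j$. Select a piece with $\mu\ge\kappa/6$. Each of the six types yields a disjoint family:

- Selected pieces on the left side are nested, so keep only the shortest. Do the same on the right side.
- Replace all bottom pieces by the whole bottom side, which lies in every $K(f_j)$.
- Points of contact are equal or disjoint.
- Right arcs are equal or disjoint. If two distinct lines crossed to the right of both contacts, one would be strictly below the other to the left of the crossing, and could not touch $\Phi$ there. Left arcs are symmetric. Shorten each arc slightly at its open end, without changing $\mu$.

Apply Lemma 6 to each type, over all rectangles together. By (7), every customer is covered. The union of the $O(1)$ sets opened is interconnected, since each contains the root. □

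### 5.3. Proof of Theorem 1

For the CPIF, the case $R=\infty$ is trivial. Otherwise apply Proposition 4. Every uncovered customer has $z_j<1/2$, so its penalty is at most twice its LP penalty.

For the MPIF, first cover all customers by Proposition 4 if $R<\infty$. Put $s_j=2\sum_ic_{ji}w_{ji}$. By Markov's inequality, the closed disc $B_j$ of radius $s_j$ around $j$ has $\varphi(B_j\cap I)\ge1/2$.

Scan the customers by increasing $s_j$. Select $j$ if the disc of radius $3s_j$ around it misses the corresponding discs of all customers selected so far. Every customer $j$ is then within $6s_j$ of a selected customer $j'$ with $s_{j'}\le s_j$. A selected customer within $2s_j$ of the root needs no further treatment. For the others, draw the skeleton with straight edges.

If $s_j\ge1$, the hubs of all tiles meeting $B_j$ lie inside the circle of radius $2s_j$ around $j$. These circles are disjoint, and each receives flow $1/2$. Lemma 6 opens a facility within $4s_j$ of each such customer.

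If $s_j<1$, some tile $A$ has $\varphi(B_j\cap A\cap I)=\Omega(1)$. Connect its hub by Lemma 6, and open the cheapest facility in $B_j\cap A$. This facility costs $O(\sum_{i\in B_j}g_iy_i)$, and the selected discs are disjoint.

The expected opening cost is $O(g\cdot y)$. Every customer has an open facility within distance $R$ and one within distance $10s_j$. The nearest open facility satisfies both bounds, so the assignment cost is at most $20\sum_{j,i}d_jc_{ji}w_{ji}$. □

## 6. Conclusions

In the Euclidean plane, the weak LP bounds for the MPIF and the CPIF come from the separation of connectivity and assignment. Without the cardinality constraint, one compact coupled model has a constant gap for all radii. In three dimensions the same model has an unbounded gap. Our results are theoretical, and we have not tested the model computationally.

Three questions remain: 1) how small the constant can be made, 2) whether the result extends to customer-dependent radii $R_j$, and 3) what can be achieved when exactly $p$ facilities must be opened.

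## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. arXiv:1311.3048, Theorem 4.

[2] B. Aronov, A. Donakonda, E. Ezra, and R. Pinchasi. On pseudo-disk hypergraphs. *Computational Geometry*, 92, 2021.

[3] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8, 1995.

[4] M. Bateni, E. D. Demaine, M. Hajiaghayi, and D. Marx. A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting. In *STOC*, 2016.

[5] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20, 2002.

[6] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

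[7] C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng, and W. Zhu. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. arXiv:2407.01904.

[8] M. Cherkesly, M. Landete, and G. Laporte. Median and covering location problems with interconnected facilities. *Computers & Operations Research*, 107, 2019.

[9] V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[11] E. D. Demaine, M. Hajiaghayi, and P. N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 10, 2014.

[12] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[13] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 2000.

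[14] S. Gollowitzer and I. Ljubić. MIP models for connected facility location: A theoretical and computational study. *Computers & Operations Research*, 38, 2011.

[15] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36, 2007.

[16] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[17] L. Huang, J. Li, and Q. Shi. Approximation algorithms for the connected sensor cover problem. arXiv:1505.00081.

[18] P. N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing*, 37, 2008.

[19] Y. Kuzbakov and I. Ljubić. New formulations for two location problems with interconnected facilities. *European Journal of Operational Research*, 2024.

[20] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

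[21] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

[22] J. S. B. Mitchell. A constant-factor approximation algorithm for TSP with pairwise-disjoint connected neighborhoods in the plane. In *SoCG*, 2010.

[23] C. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[24] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, 2015.

[25] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*, 2014.

[26] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.

[27] L. Wu, H. Du, W. Wu, D. Li, J. Lv, and W. Lee. Approximations for minimum connected sensor cover. In *INFOCOM*, 2013.

## Appendix A. Proof of Lemma 5

The *trace* of a region on a subfamily is the set of its members that the region meets.

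*Counting traces.* Let $U\subseteq\mathcal A$ have at most two members in each bundle, and let $s\ge2$. We claim that $U$ has $O(s^8|U|)$ distinct nonempty traces of size at most $s$.

In a subfamily with at most one member per bundle, the members are disjoint. Its traces of size two form a planar graph, because each such pair is joined by an arc inside a region of its own. Since $K_5$ is not planar, no nine members of $U$ are shattered by the traces.

Call two members of $U$ *partners* if they lie in a common trace of size at most $s$. Choose each bundle with probability $1/s$, and take a uniformly random member of $U$ from it. Partners from different bundles form a trace on this sample with probability $\Omega(1/s^2)$. By planarity, the expected number of such traces is at most $3|U|/s$. So there are $O(s|U|)$ pairs of partners, and the same argument applies to every subfamily of $U$.

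We can therefore order $U$ so that each member has $O(s)$ earlier partners. A trace of size at most $s$ consists of its last member and some of that member's earlier partners. The Sauer–Shelah lemma gives the claim.

*Bad members.* Form $\mathcal S$ by drawing at most one member from each bundle, independently across bundles, so that each member has probability $a/N$. For $\mathcal A'\subseteq\mathcal A$, call $A\in\mathcal A'$ *bad in $\mathcal A'$* if some trace on $\mathcal A'$ contains $A$, has size between $N/2$ and $N$, and avoids $\mathcal S$.

Let $\mathcal S'$ be an independent copy of $\mathcal S$, and put $U=(\mathcal S\cup\mathcal S')\cap\mathcal A'$. Fix $\mathcal S$, a bad member $A$ and a region witnessing this. Condition on $A\in\mathcal S'$. The number of other members of $\mathcal S'\cap\mathcal A'$ met by this region has mean between $a/2-1$ and $a$, and variance at most $a$. For large $a$, Chebyshev's inequality shows that its trace on $U$ has size between $a/4$ and $2a$ with probability at least $1/2$. This trace contains $A$ and avoids $\mathcal S$.

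On the other hand, condition on the unordered pair of draws in each bundle. A fixed subset of $U$ of size $t$ then avoids $\mathcal S$ with probability at most $2^{-t}$. Counting the members of $U$ that lie in traces of the above kind gives
$$\frac a{2N}\sum_{A\in\mathcal A'}\Pr[A\text{ is bad in }\mathcal A']\le2a\cdot2^{-a/4}\cdot O(a^8)\cdot\frac{2a|\mathcal A'|}N.$$
For large $a$, some member of every nonempty $\mathcal A'$ is thus bad with probability at most $\eta/4$.

*Ordering.* Order $\mathcal A$ from last to first. At each step, choose a member whose probability of being bad in the family of unordered members is at most $\eta/2$. Polynomially many trial samples identify such members at all steps, with total failure probability at most $\eta/2$.

Now draw $\mathcal S$. Let $\mathcal B$ consist of the members that are bad in the initial segment of the order ending with them. Each member belongs to $\mathcal B$ with probability at most $\eta$. If a region is missed by $\mathcal S$, then the $i$-th member that it meets belongs to $\mathcal B$ whenever $N/2\le i\le N$. □
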